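# The entropy functions of invariant measures of bounded arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy function of a $\mathrm{Sym}(\mathbb N)$-invariant random relational structure records the entropy of its first $n$ points. Ackerman, Freer and Patel showed that, for non-redundant measures in a finite language with all arities $k$, it has the form $C\binom nk+o(n^k)$, and they asked which functions are entropy functions. For each $k\ge1$ we determine exactly which real sequences of values at $n\ge 2k-1$ occur, as the measure ranges over all invariant measures, ergodic or not, for countable relational languages of arity at most $k$. The entropy is a concave function of $\binom nk$. Unless it is affine, its slope drops at each $n\ge2k-1$, by at least $2^{-O(n^k)}$ if $C>0$ and by $\Omega(n^{-k})$ if $C=0$. In that range there are no further restrictions. For non-redundant measures in a fixed finite language with all arities $k\ge2$, and for $k$-uniform hypergraphs, concavity and the trivial bound on the slopes describe the entropy functions up to an additive error $o(n\log n)$, and this error is optimal.

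## 1. Introduction

A probability measure on the relational structures with underlying set $\mathbb N$ is *invariant* if permuting $\mathbb N$ does not change it. Its *entropy function* $h$ assigns to $n$ the Shannon entropy of the random substructure on $\{0,\dots,n-1\}$. This paper describes the functions $h$ that can arise.

For graphs, the leading term of $h$ was found by Aldous [Ald85, Chapter 15] and Janson [Jan13, Theorem D.5]. Hatami and Norine [HN13] showed that when this term vanishes, $h$ can still grow as fast as any given subquadratic function. Ackerman, Freer and Patel [AFP18] extended both results to higher arity. For a non-redundant measure in a finite language with all arities $k$, they proved that
$$h(n)=C\binom nk+o(n^k),$$
and that for $k\ge2$ no smaller remainder works for all measures [AFP18, Theorems 2.7 and 3.5, Corollary 2.8]. Better remainders are known under regularity assumptions, for example for piecewise Hölder graphons [LM26]. The paper [AFP18] ends by asking for a precise characterization of entropy functions.

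We answer this question for each arity bound $k$, apart from the values at $n\le2k-2$. The answer concerns the exact values of $h$, not only its rate of growth. Plot $h(n)$ against $\binom nk$ for $n\geq k$, starting from the origin, and let $w_n$ be the drop in slope at the point indexed by $n$.

In Section 2 we consider any invariant measure of arity at most $k$ with $h(k)<\infty$. We show that the slopes decrease to a limit $C\geq 0$, and that one of the following holds (Theorem 2.8):

- $h(n)=a+C\binom nk$ for all $n\ge k$, where $a\ge0$;
- $C>0$, and $w_n\ge\delta^{n^k}$ for some $\delta>0$ and all $n\ge2k-1$;
- $C=0$, and $w_n\ge\delta n^{-k}$ for some $\delta>0$ and all $n\ge2k-1$.

The proof also shows that in a finite language the remainder $h(n)-C\binom nk$ is either $O(\log n)$ or $\Omega(n)$.

In Section 3 we prove the converse, which completes our main result, Theorem 3.4. Every function satisfying these conditions *equals* an entropy function of arity $k$ at all $n\ge2k-1$, and at all $n\ge k$ if it is strictly concave. The construction uses a countably infinite language, and the measure is in general not ergodic. For $k=1$ this describes completely the finite block entropies of infinite exchangeable sequences.

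In Section 4 we fix a finite language with all arities $k\ge2$, or the class of $k$-uniform hypergraphs. Every concave function whose slopes obey the trivial bounds is then within $o(n\log n)$ of the entropy function of a non-redundant invariant measure, and this error cannot be reduced (Theorem 4.3). Finally, Section 5 observes that without a bound on the arity, monotonicity is the only restriction.

The closest realization results concern finitely many random variables. Chen and Yeung [CY16] describe the closure of the symmetric entropy region by means of uniform matroids. Matúš [Mat07] shows that interior points of the closed entropy region are attained exactly. Buzzi and Zambotti [BZ12] approximate extremal entropy profiles over a fixed alphabet by a random construction. For an infinite invariant structure, strict concavity is not sufficient, and the two rates above say how much more is needed. Other borrowed arguments are credited where they are used.

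### 1.1. Preliminaries

Write $[n]=\{0,\dots,n-1\}$. Logarithms are to base 2. We use $H$ and $I$ for entropy and mutual information, with conditional versions averaged over the condition, and $H_2$ for the binary entropy function. Besides the basic rules in [CT06], we need three standard facts about discrete variables of finite entropy.

- *Shearer's inequality* [CGFS86]. If each member of a finite family $Y$ lies in at least $t$ of the subfamilies $Y^{(i)}$, then $tH(Y\mid Z)\le\sum_iH(Y^{(i)}\mid Z)$.
- *Pinsker's inequality*, in the weak form $I(Y;Y')\ge\mathrm{Cov}(1_{Y=y},1_{Y'=y'})^2$.
- *Continuity.* If $\sigma$-algebras $\mathcal G_j$ increase to $\mathcal G$, then $H(Y\mid\mathcal G_j)\to H(Y\mid\mathcal G)$.

Languages are countable and relational, with symbols of positive arity. As in [AFP18], a structure is **non-redundant** if its relations hold only of tuples with distinct entries. A measure is non-redundant if it concentrates on such structures.

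Consider an invariant measure for a language of arity at most $k$. For an injective $k$-tuple $\bar a$, let $X_{\bar a}$ be the random structure on $[k]$ obtained by pulling back along $\bar a$. Reordering $\bar a$ changes $X_{\bar a}$ by a fixed bijection. For a $k$-set $S$, let $X_S$ be the variable belonging to its increasing enumeration. For $A\subseteq\mathbb N$ and $u\notin A$, put
$$X(A)=(X_S:S\subseteq A,\ |S|=k),\qquad X(u,A)=(X_{\bar tu}:\bar t\text{ an increasing $(k-1)$-tuple from }A).$$
For $n\ge k$ we have $h(n)=H(X([n]))$, so $h(k)\le h(n)\le\binom nkh(k)$. If $h(k)<\infty$, the variables $X_{\bar a}$ take values a.s. in a countable set $\Sigma$.

By the Aldous–Hoover–Kallenberg theorem [Kal05, Theorem 7.22], we may assume that
$$X_{\bar a}=F\big((\zeta_{\bar a(J)})_{J\subseteq[k]}\big)\quad\text{for all injective }\bar a,\tag{1}$$
where $F$ is measurable and the $\zeta_J$, for $J\subseteq\mathbb N$ with $|J|\le k$, are independent and uniform on $[0,1]$. Put
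$$\mathcal Z=\sigma(\zeta_J:|J|<k),\qquad\mathcal F_u=\sigma(\zeta_J:u\notin J).$$
Given $\mathcal Z$, the $X_S$ are independent. Let $W_{\bar a}$ be the conditional distribution of $X_{\bar a}$ given $\mathcal Z$. It is a fixed function of $(\zeta_{\bar a(J)})_{J\subsetneq[k]}$. In the setting of [AFP18], this function is the extended hypergraphon.

### 1.2. Slopes and bends

**Definition 1.1.** Let $f\colon\{k,k+1,\dots\}\to\mathbb R$. Its **slopes** and **bends** are
$$c_k(f)=f(k),\qquad c_n(f)=\frac{f(n)-f(n-1)}{\binom{n-1}{k-1}}\ \ (n>k),\qquad w_n(f)=c_n(f)-c_{n+1}(f)\ \ (n\geq k).$$
Put $C(f)=\lim_nc_n(f)$ when the limit exists. Call $f$ **$k$-concave** if $c_k(f)\ge c_{k+1}(f)\ge\dots\ge0$.

For $m\ge k$ let $b_m(n)=\binom{\min(m,n)}k$. In particular $b_k=1$. Suppose that $\sum_m|w_m(f)|<\infty$, as is the case when $f$ is $k$-concave. Substituting $c_j=C+\sum_{m\ge j}w_m$ into $f(n)=\sum_{j=k}^nc_j\binom{j-1}{k-1}$ gives
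$$f(n)=C(f)\binom nk+\sum_{m\ge k}w_m(f)\,b_m(n).\tag{2}$$
It follows that $f(n)/\binom nk\to C(f)$.

**Definition 1.2.** A function $f$ is **$k$-admissible** if it is $k$-concave and is of one of the following types.

- **(I)** $f(n)=a+C\binom nk$ for all $n\ge k$, where $a,C\ge0$.
- **(II)** $C(f)>0$, and for some $\delta>0$ we have $w_n(f)\ge\delta^{n^k}$ for all $n\ge2k-1$.
- **(III)** $C(f)=0$, and for some $\delta>0$ we have $w_n(f)\ge\delta n^{-k}$ for all $n\ge2k-1$.

Type (III) does not occur for $k=1$, since the bends are summable.

## 2. Invariant measures of bounded arity

In this section we show that entropy functions are admissible. Concavity follows from an inequality in the spirit of Han [Han78]. The lower bounds on the bends come from examining the loss in that inequality.

*Throughout this section, fix $k\ge1$ and an invariant measure $\mu$ for a language of arity at most $k$, with $h(k)<\infty$. The symbols $c_n$, $w_n$ and $C$ refer to the restriction of $h$ to $n\ge k$.*

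We will apply the first lemma both to the whole structure and to the tuples through one point.

**Lemma 2.1.** *Let $r\ge1$, let $Y_T$ be variables of finite entropy indexed by the $r$-subsets of a set $V$, and let $Z$ be a random variable. Suppose that $H((Y_T)_{T\in\mathcal A}\mid Z)$ is unchanged when a finite family $\mathcal A$ is moved by a permutation of $V$. Let $\lambda(j)$ be its value when $\mathcal A$ consists of all $r$-subsets of a $j$-set, so that $\lambda(r-1)=0$. Then*
$$\sigma_j=\frac{\lambda(j)-\lambda(j-1)}{\binom{j-1}{r-1}}\qquad(r\le j\le|V|)$$
*is non-negative and non-increasing. Moreover, $\lambda(j)/\binom jr$ is non-increasing and is at least $\sigma_j$.*

*Proof.* Let $|A|=j$ and $u\in V\setminus A$. Write $Y(A)$ for the variables indexed within $A$, and $Y(u,A)$ for those indexed within $A\cup\{u\}$ by a set containing $u$. Then $\lambda(j+1)-\lambda(j)=H(Y(u,A)\mid Y(A),Z)\geq0$. Each member of $Y(u,A)$ lies in $j-r+1$ of the families $Y(u,A\setminus\{a\})$. By Shearer's inequality, and because conditioning reduces entropy,
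$$(j-r+1)\big(\lambda(j+1)-\lambda(j)\big)\le\sum_{a\in A}H\big(Y(u,A\setminus\{a\})\mid Y(A),Z\big)\le j\big(\lambda(j)-\lambda(j-1)\big).$$
This says that $\sigma_{j+1}\le\sigma_j$. The last assertion holds because $\lambda(j)/\binom jr$ is the average of $\sigma_r,\dots,\sigma_j$ with weights $\binom{i-1}{r-1}$. ∎

**Proposition 2.2.** *The function $h$ is $k$-concave, and $C=H(X_{[k]}\mid\mathcal Z)$.*

*Proof.* Concavity is Lemma 2.1 with $r=k$ and $Y_S=X_S$. To identify $C$ we use the discretization argument of [Jan13, AFP18]. Conditioning on $\mathcal Z$ gives $h(n)\ge\binom nkH(X_{[k]}\mid\mathcal Z)$. Let $\mathcal G_j$ be generated by the first $j$ binary digits of the $\zeta_J$ with $J\subsetneq[k]$. Revealing $j$ digits of each $\zeta_J$ with $J\subseteq[n]$ and $|J|<k$ gives
$$h(n)\le O(jn^{k-1})+\binom nkH(X_{[k]}\mid\mathcal G_j).$$
Divide by $\binom nk$, let $n\to\infty$, and then let $j\to\infty$. ∎

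This recovers the limit in [AFP18, Theorem 2.7]. For infinite languages, the hypothesis $h(k)<\infty$ is needed there as well. Indeed, if infinitely many relations are made complete or empty by independent fair coins, then $H(X_{[k]}\mid\mathcal Z)=0$ while $h(k)=\infty$.

We now introduce two quantities that contribute to $w_n$. For $n\ge k$ and distinct $u,v\ge n$, put
$$\iota_n=I\big(X(u,[n-1]);X(v,[n-1])\mid X([n-1])\big),$$
$$\lambda_n(j)=H\big(X(u,[j])\mid X([n])\big)\quad(k-1\le j\le n).$$
Also put $\lambda_\infty(j)=H(X(u,[j])\mid\mathcal F_u)$ for $u\ge j$. When $k\ge2$ and $2k-2\le n\le\infty$, put
$$\tau_n=\lambda_n(k-1)-\frac{\lambda_n(2k-2)}{\binom{2k-2}{k-1}}.$$
By subadditivity $\tau_n\ge0$. Moreover, $\tau_\infty=0$ exactly when the members of $X(u,[2k-2])$ are independent given $\mathcal F_u$.

**Lemma 2.3.** *For $n\ge k$ we have $\binom{n-1}{k-1}w_n\ge\iota_n$. If $k\ge2$ and $n\ge2k-2$, then*
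$$\binom{n-1}{k-1}w_n\ge\iota_n+\frac{k-1}n\,\tau_n.$$

*Proof.* Put $r=k-1$. By invariance and the chain rule,
$$\binom{n-1}rc_n=\iota_n+\lambda_n(n-1),\qquad\binom nrc_{n+1}=\lambda_n(n).$$
If $k=1$, then $\lambda_n(n-1)=\lambda_n(n)$, so $w_n=\iota_n$.

If $k\ge2$, apply Lemma 2.1 with $V=[n]$, $Y_T=X_{T\cup\{u\}}$ and $Z=X([n])$. Let $\sigma_j$ be the resulting slopes of $\lambda_n$. Then
$$\binom{n-1}rw_n-\iota_n=\lambda_n(n-1)-\frac{n-r}n\lambda_n(n)=\frac rn\sum_{j=r}^n(\sigma_j-\sigma_n)\binom{j-1}{r-1}\ge\frac rn(\sigma_r-\sigma_n)\ge0.$$
Finally, $\sigma_r=\lambda_n(r)$, and $\sigma_n\le\sigma_{2r}\le\lambda_n(2r)/\binom{2r}r$ when $n\ge2r$. ∎

Let $B$ be finite. By (1), the variables $X(v,B)$ for $v\notin B$ are i.i.d. given $(\zeta_J)_{J\subseteq B}$. Call their conditional distribution $Q_B$. For $u\notin B$, it is also the conditional distribution of $X(u,B)$ given $\mathcal F_u$.

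**Lemma 2.4.** *(a) For each $j\geq k-1$, we have $\lambda_n(j)\to\lambda_\infty(j)$ as $n\to\infty$.*

*(b) If $\iota_n=0$, then $Q_{[n-1]}$ is a.s. a function of $X([n-1])$, and $\lambda_n(j)=\lambda_\infty(j)$ for $k-1\le j\le n-1$.*

*Proof.* (a) Fix $u\ge j$. By invariance and continuity, $\lambda_n(j)$ tends to $H(X(u,[j])\mid X(\mathbb N\setminus\{u\}))$. The conditioning variable is $\mathcal F_u$-measurable, and it determines $Q_{[j]}$ by the law of large numbers. Hence the conditional distribution here is $Q_{[j]}$, just as it is given $\mathcal F_u$.

(b) Put $B=[n-1]$. For each possible value $z$ of $X(u,B)$,
$$\mathrm{Cov}\big(1_{X(u,B)=z},1_{X(v,B)=z}\mid X(B)\big)=\mathrm{Var}\big(Q_B(z)\mid X(B)\big).$$
If $\iota_n=0$, the left side vanishes, so $Q_B$ is a function of $X(B)$. Therefore $X(u,B)$ has the same conditional distribution given $X([n])$ as given $\mathcal F_u$. The same is true of its subfamilies. ∎

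**Definition 2.5.** The measure $\mu$ is **conditionally i.i.d.** if there is a random probability measure $P$ on $\Sigma$ such that, given $P$, the $X_S$ are independent and each $X_{\bar a}$ has distribution $P$.

By (1), this always holds when $k=1$. The next proof uses the iterated Cauchy–Schwarz argument from the theory of quasirandom hypergraphs (see [Gow07]).

**Proposition 2.6.** *If $\mu$ is not conditionally i.i.d., then $\inf_{n\ge2k-1}n^kw_n>0$.*

*Proof.* We have $k\ge2$. It suffices to show that $\tau_\infty>0$. Indeed, Lemmas 2.3 and 2.4(a) then give $\liminf n^kw_n>0$. Also, $w_n=0$ with $n\ge2k-1$ would force $\iota_n=\tau_n=0$, and hence $\tau_\infty=0$ by Lemma 2.4(b).

So suppose that $\tau_\infty=0$. We show that $\mu$ is conditionally i.i.d. Put $r=k-1$, $u=2r$, and $a_i=2i$ for $i<r$. Let $S=\{a_0,\dots,a_{r-1},u\}$. Fix $x\in\Sigma$ and a bounded measurable function $G$. For $\bar t\in\prod_{i<r}\{a_i,a_i+1\}$ define
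$$Y_{\bar t}=1_{X_{\bar tu}=x}-\mathbb P(X_{\bar tu}=x\mid\mathcal F_u),\qquad V_{\bar t}=G\big((\zeta_{\bar t(J)})_{J\subseteq[r]}\big)\,Y_{\bar t}.$$
Given $\mathcal F_u$, the $V_{\bar t}$ are independent and have mean zero. Hence $\mathbb E\prod_{\bar t}V_{\bar t}=0$.

For $j<r$, let $\phi_j$ be a measurable function of $(\zeta_J)_{J\subseteq S\setminus\{a_j\}}$ with $|\phi_j|\le1$. Write $\phi_{j,\bar t}$ for the same function with $\bar t$ in place of $\bar a$. For $0\le i\le r$, let $\mathcal T_i$ be the set of those $\bar t$ with $t_j=a_j$ for all $j\ge i$, and put
$$E_i=\mathbb E\prod_{\bar t\in\mathcal T_i}\Big(V_{\bar t}\prod_{i\le j<r}\phi_{j,\bar t}\Big).$$
For $i<r$, the factors $\phi_{i,\bar t}$ in $E_i$ are $\mathcal F_{a_i}$-measurable. Let $R$ be the product of the other factors, and obtain $R'$ from $R$ by replacing $a_i$ with $a_i+1$. Then $R$ and $R'$ are i.i.d. given the $\zeta_J$ whose indices avoid both points. Therefore
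$$E_i^2\le\mathbb E\big[\mathbb E(R\mid\mathcal F_{a_i})^2\big]=\mathbb E[RR']=E_{i+1}.$$
Since $E_r=0$, we obtain $E_0=0$.

Every proper subset of $S$ omits $u$ or some $a_j$. Varying $G$ and the $\phi_j$, we see that $Y_{\bar a}$ is orthogonal to every product $\prod_{J\subsetneq S}g_J(\zeta_J)$ of bounded functions. Thus $\mathbb E(Y_{\bar a}\mid\zeta_J:J\subsetneq S)=0$, which means that
$$W_{\bar au}(x)=\mathbb P(X_{\bar au}=x\mid\mathcal F_u)\quad\text{a.s.}$$

As $x$ was arbitrary, for every injective tuple $\bar b$ the measure $W_{\bar b}$ a.s. does not depend on those $\zeta_J$ whose index contains the last entry of $\bar b$. Reordering $\bar b$ only transforms $W_{\bar b}$ by a fixed bijection of $\Sigma$, so the same holds for every entry. The $\zeta_J$ are independent, so $W_{\bar b}$ is a.s. a function $P$ of $\zeta_\emptyset$ alone, the same for all $\bar b$. Hence $\mu$ is conditionally i.i.d. ∎

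**Proposition 2.7.** *Suppose that $\mu$ is conditionally i.i.d. Then either $h$ is of type (I), or $C>0$ and $w_n\ge\delta^{n^k}$ for some $\delta>0$ and all $n\ge k$.*

*Proof.* Suppose first that for every $x\in\Sigma$, the measure $P$ is a.s. constant on the event $\{P(x)>0\}$. Since $P(X_{[k]})>0$ a.s., the variable $X_{[k]}$ then determines $P$. So $h(n)=a+\binom nkH(X_{[k]}\mid P)$, where $a$ is the entropy of the discrete random variable $P$. This is type (I).

Otherwise there are $x,y\in\Sigma$ such that $P(y)$ is not a.s. constant on $\{P(x)>0\}$. In particular $P$ is not a.s. a point mass, so $C\ge H(X_{[k]}\mid P)>0$. Choose $\alpha$ and $\varepsilon\in(0,1)$ such that each of
$$A_1=\{P(x)\ge\varepsilon,\ P(y)\le\alpha\},\qquad A_2=\{P(x)\ge\varepsilon,\ P(y)\ge\alpha+\varepsilon\}$$
has probability at least $\varepsilon$.

Fix $n\ge k$ and put $t=\binom{n-1}k$. Let $A$ be the event that all $t$ members of $X([n-1])$ equal $x$. Then $\mathbb P(A\cap A_i)\ge\varepsilon^{t+1}$. For $\bar a=(0,\dots,k-2)$ and distinct $u,v\ge n$,
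$$\mathrm{Cov}\big(1_{X_{\bar au}=y},1_{X_{\bar av}=y}\mid A\big)=\mathrm{Var}(P(y)\mid A)\ge\varepsilon^2\,\mathbb P(A_1\mid A)\,\mathbb P(A_2\mid A)\ge\varepsilon^{2t+4}.$$
Pinsker's inequality gives $\iota_n\ge\mathbb P(A)\varepsilon^{4t+8}\ge\varepsilon^{5t+9}$. By Lemma 2.3, $w_n\ge(\varepsilon^{14}/2)^{n^k}$. ∎

**Theorem 2.8.** *Let $h$ be the entropy function of an invariant measure for a language of arity at most $k$, with $h(k)<\infty$. Then the restriction of $h$ to $n\ge k$ is $k$-admissible.*

*Proof.* It is $k$-concave by Proposition 2.2. In the conditionally i.i.d. case, apply Proposition 2.7. Otherwise Proposition 2.6 gives type (III) when $C=0$, and a bound stronger than that of type (II) when $C>0$. ∎

**Corollary 2.9.** *Suppose that the language is finite. Then $h(n)-C\binom nk$ is $O(\log n)$ if $\mu$ is conditionally i.i.d., and is $\Omega(n)$ otherwise.*

*Proof.* In the first case, $h(n)=\binom nkH(X_{[k]}\mid P)+I(P;X([n]))$. The numbers of occurrences of the elements of $\Sigma$ form a sufficient statistic for $P$. So the last term is at most $|\Sigma|\log(\binom nk+1)$. In the second case, (2) and Proposition 2.6 give
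$$h(n)-C\binom nk\ge\sum_{m=2k-1}^nw_m\binom mk=\Omega(n).\qquad∎$$

## 3. Invariant measures with a prescribed entropy function

We now prove the converse of Theorem 2.8. Formula (2) suggests superposing structures with entropy functions $w_mb_m$. By Theorem 2.8, no such structure exists when $m>k$ and $w_m>0$. We therefore use approximations, and adjust their weights so that the errors cancel exactly.

*Throughout this section, fix $k\ge1$. A real function on $\{k,k+1,\dots\}$ is **realizable** if it is the restriction of the entropy function of a non-redundant invariant measure for a language with all arities equal to $k$.*

Any invariant random assignment of finitely many colours to the injective $k$-tuples gives such a measure, using one relation for each colour. Part (b) of the next lemma is a standard device in the study of entropy regions; see [ZY97].

**Lemma 3.1.** *(a) A convergent countable sum of realizable functions is realizable.*

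*(b) If $g$ is realizable and $0\le p\le1$, then $pg+H_2(p)$ is realizable.*

*(c) For $a\ge0$, the functions $a$, $an$ and $a\binom nk$ are realizable.*

*Proof.* For (a), superpose independent structures in disjoint languages. For (b), add one new symbol. With probability $p$, use the given structure and let the new relation hold of all injective tuples. Otherwise let every relation be empty.

For (c), choose a finitely supported distribution of entropy $a$. Take a single sample from it, or independent samples for the points, or independent samples for the $k$-sets. Colour each tuple with the sample, or the sequence of samples, belonging to it. ∎

*In the next two statements, $\ell$ is either of the functions $\ell(n)=n$ and $\ell(n)=\binom nk$.*

Our approximation to $b_m$ evaluates a random polynomial, as in Shamir's secret sharing scheme [Sha79]. To obtain invariance, we also choose the evaluation points at random.

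**Lemma 3.2.** *Let $m>k$ and $\eta,\beta\in(0,1)$. There are a positive integer $N$ and a function $D$, with $0\le D(n)\le\eta\beta^{\ell(n)}$ for all $n\ge k$, such that*
$$(b_m-D)\log q+\ell\log N$$
*is realizable for every sufficiently large prime $q$.*

*Proof.* By a *site* we mean a point if $\ell(n)=n$, and a $k$-set if $\ell(n)=\binom nk$. Thus $[n]$ contains $\ell(n)$ sites. Give the sites independent uniform labels from $[N]$.

In the first case, the *address* of a $k$-set is the set of labels of its points, provided that these are distinct. If they are not distinct, it has no address. In the second case, its address is its label. For large $q$, identify the possible addresses with distinct elements of $\mathbb F_q$.

Put $M=\binom mk$. Independently of the labels, choose a uniform polynomial $\Theta$ over $\mathbb F_q$ of degree less than $M$. Colour each injective tuple by the labels of its sites, in order, together with the value of $\Theta$ at its address if it has one.

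Let $K_n$ be the number of distinct addresses within $[n]$. For $n\ge k$, the colouring of $[n]$ determines its labels. Given the labels, the remaining entropy is $\min(K_n,M)\log q$. So the entropy function has the stated form, with
$$D(n)=b_m(n)-\mathbb E\min(K_n,M)\ge0.$$
This function does not depend on $q$.

Put $t=\ell(n)$ and $t_0=\ell(m)$. We have $\min(K_n,M)=b_m(n)$ unless the $t$ sites carry fewer than $\min(t,t_0)$ distinct labels. This exceptional event has probability at most $t_0^2/N$. When $t\ge2t_0$ and $N\ge t_0$, it also has probability at most
$$N^{t_0}(t_0/N)^t\le(t_0/\sqrt N)^t.$$
Since $D(n)$ is at most $M$ times that probability, it suffices to take $N$ so large that $Mt_0^2/N\le\eta\beta^{2t_0}$ and $t_0/\sqrt N\le\eta\beta/M$. ∎

**Proposition 3.3.** *Let $g$ be $k$-concave with $C(g)=0$. Suppose that $w_j(g)\ge\kappa^{\ell(j)}$ for some $\kappa\in(0,1)$ and all $j\ge k$. Then $g+\varepsilon\ell$ is realizable for every $\varepsilon>0$.*

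*Proof.* Write $w_j=w_j(g)$ and $\beta=\kappa^{k+1}$. Since $\ell(n+1)\le(k+1)\ell(n)$ for $n\ge k$, we have $\beta^{\ell(n)}\le w_j$ whenever $n\ge\max(k,j-1)$. Choose $\eta\in(0,1)$ with $12\eta\sum_jw_j\le1$. For each $m>k$, take $N_m$ and $D_m$ from Lemma 3.2. By the definition of the bends,
$$|w_j(D_m)|\le4\eta w_j\qquad(j\ge k).\tag{3}$$

Consider the Banach space of sequences $y=(y_j)_{j\ge k}$ with finite norm $\|y\|=\sup_j|y_j|/w_j$. By (3), the operator
$$(Ty)_j=\sum_{m>k}y_m\,w_j(D_m)$$
has norm at most $1/3$. Hence $y=\sum_{i\ge0}T^iw$ satisfies $y-Ty=w$ and $\|y-w\|\le1/2$. In particular, the $y_j$ are positive and summable.

Since $C(D_m)=0$, formula (2) gives $D_m=\sum_jw_j(D_m)b_j$. Therefore
$$y_k+\sum_{m>k}y_m(b_m-D_m)=\sum_{j\ge k}(y-Ty)_j\,b_j=g.\tag{4}$$
The rearrangement is justified at each $n$ by (3) and the bound $b_j(n)\le\binom nk$.

Now that $y_m$ and $N_m$ are fixed, choose primes $q_m$ large enough for Lemma 3.2, and so large that $p_m=y_m/\log q_m$ satisfies
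$$p_m\le1,\qquad\sum_{m>k}H_2(p_m)\le y_k,\qquad\sum_{m>k}p_m\log N_m\le\varepsilon.$$
By Lemmas 3.1 and 3.2, the function
$$\sum_{m>k}\Big(y_m(b_m-D_m)+p_m\,\ell\log N_m+H_2(p_m)\Big)$$
is realizable. By (4), it falls short of $g+\varepsilon\ell$ by $a+a'\ell$ for some $a,a'\ge0$. Lemma 3.1 supplies this difference. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $k\ge1$ and $f\colon\{2k-1,2k,\dots\}\to\mathbb R$. The following are equivalent.*

1. *The function $f$ is a restriction of the entropy function of an invariant measure for a countable relational language of arity at most $k$.*
2. *The same holds with a non-redundant measure and all arities equal to $k$.*
3. *The function $f$ is a restriction of a $k$-admissible function.*

*Moreover, a $k$-admissible function is realizable on the whole range $n\ge k$ if it is of type (I), or if all its bends are positive.*

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Theorem 2.8.

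We next prove the final assertion, for an admissible function $\tilde f$. Type (I) is covered by Lemma 3.1. In the other two cases all bends are positive. After decreasing $\delta$ to a value below 1, we may assume that the bound in Definition 1.2 holds for every $n\ge k$.

For type (II), take $\ell(n)=\binom nk$, $\varepsilon=C(\tilde f)$ and $g=\tilde f-\varepsilon\ell$. Then $g$ has the same bends as $\tilde f$, and $C(g)=0$. Since $n^k\le k^k\ell(n)$, Proposition 3.3 applies.

For type (III) we have $k\ge2$. Take $\ell(n)=n$. Then
$$C(\ell)=0,\qquad w_k(\ell)=k-\frac1k,\qquad w_n(\ell)=\frac{k-1}{n\binom{n-1}{k-1}}\quad(n>k).\tag{5}$$
For small $\varepsilon>0$, the function $g=\tilde f-\varepsilon\ell$ therefore satisfies $C(g)=0$ and $w_n(g)\ge\delta n^{-k}/2$ for all $n\ge k$. Again Proposition 3.3 applies.

It remains to show that 3 implies 2 when the extension $\tilde f$ is of type (II) or (III). By (2), the bends $w_k,\dots,w_{2k-1}$ affect the values at $n\ge2k-1$ only through
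$$\sum_{m=k}^{2k-1}w_m\binom mk.$$
This sum is positive, because $w_{2k-1}>0$. Replace these bends by positive numbers giving the same sum. The new function is admissible, extends $f$, and has all bends positive. It is therefore realizable. ∎

**Corollary 3.5.** *If $k\ge2$ and $f$ is $k$-concave, then $f(n)+\varepsilon n$ is realizable for every $\varepsilon>0$.*

*Proof.* By (5), its bends are all positive and are $\Omega(n^{-k})$. ∎

The term $\varepsilon n$ cannot in general be replaced by a term that is $o(n)$. By Theorem 2.8 and (2), an entropy function with $C=0$ is either constant for $n\ge k$ or $\Omega(n)$. So none is within $o(n)$ of an unbounded sublinear function except a constant one. In particular, $\sqrt n+e(n)$ is not realizable for any non-negative $e(n)=o(n)$, although $\sqrt n$ is $k$-concave.

The final assertion of Theorem 3.4 does need its extra hypothesis. For $k=2$, the function $f=b_3+\varepsilon\sum_{m\ge3}m^{-2}b_m$ is admissible and has $w_2=0$. If it were realizable, Lemmas 2.3 and 2.4(b) would make $Q_{\{0\}}$ deterministic. The variables $X_{(0,v)}$ would then be independent, giving $f(5)\ge4f(2)$. This fails for small $\varepsilon$.

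## 4. Invariant measures for a fixed finite language

The construction above uses arbitrarily large alphabets. In this section we determine how closely a concave function can be approximated once a finite language is prescribed.

*Throughout this section, fix $k\ge2$. Let $\mathcal K$ be either the class of $k$-uniform hypergraphs, with $s=1$, or the class of non-redundant structures for a non-empty finite language $L$ with all arities $k$, with $s=k!\,|L|$.*

In both cases a member of $\mathcal K$ on $[n]$ is a free choice of truth values at $s\binom nk$ *positions*. A position is a $k$-set in the first case, and a symbol together with an injective tuple in the second.

We first approximate $sb_m$ using a random binary linear code. For a related use of random codes, see [BZ12].

**Lemma 4.1.** *Let $m\ge k$ and $N_m=m^2s\binom mk$. There is an invariant measure on $\mathcal K$ whose entropy function $h_m$ satisfies*
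$$s\,b_m(n)-2\le h_m(n)\le s\binom mk+n\log N_m\qquad(n\ge k).$$

*Proof.* Put $M=s\binom mk$. Assign a vector $v_\pi\in\mathbb F_2^M$ to each position $\pi$ over $[N_m]$. Give the points of $\mathbb N$ independent uniform labels in $[N_m]$, and independently choose a uniform $\theta\in\mathbb F_2^M$. Declare a position over $\mathbb N$ true when its points have distinct labels and its image $\pi$ under the labelling satisfies $\langle\theta,v_\pi\rangle=1$. This defines an invariant measure. The upper bound is the entropy of $\theta$ and the first $n$ labels.

Given the labels, the structure on $[m]$ is the image of $\theta$ under an $M\times M$ matrix. Let $\Delta$ be its corank. Choose the $v_\pi$ independently and uniformly. If the $m$ labels are distinct, the matrix is uniform, and exposing its rows in order bounds the expected corank by $\sum_{i<M}2^{i-M}<1$. The labels fail to be distinct with probability at most $m^2/N_m=1/M$. We may therefore fix the vectors so that $\mathbb E\Delta\le2$, where the expectation is over the labels.

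For $n\le m$, the rows belonging to $[n]$ have rank at least $s\binom nk-\Delta$. Conditioning on the labels gives the lower bound. For $n>m$ it follows by monotonicity. ∎

The next lemma shows that a cost of order $\log m$ per point cannot be avoided.

**Lemma 4.2.** *There is a non-negative function $\rho(m)\to0$, depending only on $k$ and $s$, such that every invariant measure on $\mathcal K$ satisfies*
$$\frac{h(m)}{\binom mk}\le6k^2s\,\frac{h(n)}{n\log n}+\rho(m)\qquad(m\ge k,\ n=m^k).$$

*Proof.* Put $\varepsilon=h(n)/(n\log n)$. The left side is at most $s$, so we may assume that $\varepsilon\le1$ and that $m$ is large. All error terms below depend only on $k$ and $s$.

By averaging, there is an integer $a\in[n/2,n-1]$ with
$$d:=h(a+1)-h(a)\le3\varepsilon\log n=3k\varepsilon\log m.$$
Take an $a$-set $A$ disjoint from $[m]$, and put $Y_u=X(u,A)$ for $u\in[m]$. Then $H(Y_u\mid X(A))=d$.

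We first show that these variables nearly determine $X([m])$. Let $S=\{u_1<\dots<u_k\}\subseteq[m]$ and $A_i=A\cup\{u_1,\dots,u_i\}$. For $2\le i\le k$, put $p=a+i-1$. In the notation of Section 2, Lemma 2.1 gives $\lambda_p(a)/\binom a{k-1}\ge\lambda_p(p)/\binom p{k-1}=c_{p+1}$. Also $c_{p+1}\le c_{a+1}=d/\binom a{k-1}$. Hence
$$H\big(X(A_i)\mid X(A_{i-1}),Y_{u_i}\big)=\lambda_p(p)-\lambda_p(a)\le d\left(\frac{\binom p{k-1}}{\binom a{k-1}}-1\right)=O(d/a).$$
Summing over $i$ gives $H(X_S\mid X(A),Y_{u_1},\dots,Y_{u_k})=o(1)$.

Guessing the most likely value of a variable fails with probability at most its entropy. So there is a function $\Phi$ such that
$$X_S=\Phi\big(X(A),Y_{u_1},\dots,Y_{u_k}\big)$$
except with probability $e=o(1)$. By invariance, one function serves for all $S$.

Given $X(A)$, call a value of $Y_u$ *common* if its conditional probability is at least $m^{-1/2}$. This notion does not depend on $u$. There are at most $R=\lfloor\sqrt m\rfloor$ common values, which we number by distinct elements of $[R]$. Markov's inequality, applied to minus the logarithm of the conditional probability, gives
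$$\mathbb P(Y_u\text{ is not common})\le\frac{2d}{\log m}\le6k\varepsilon.$$

Let $Z$ record the following:

- for each $u\in[m]$, the number of $Y_u$, or the fact that it is not common;
- the table of $\Phi(X(A),\cdot)$ on $[R]^k$, with a fixed default value at unused numbers.

Then $H(Z)\le m\log(R+1)+sR^k=o(m^k)$. We can read $X_S$ from $Z$ whenever $\Phi$ is correct and all the $Y_u$ with $u\in S$ are common. Conditioning also on whether $\Phi$ is correct, we get
$$H(X_S\mid Z)\le H_2(e)+s(e+6k^2\varepsilon).$$
The lemma follows from $h(m)\le H(Z)+\sum_SH(X_S\mid Z)$. ∎

**Theorem 4.3.** *Let $k\ge2$, and let $\mathcal K$ and $s$ be as above.*

*(a) The entropy function of every invariant measure on $\mathcal K$ is $k$-concave, with $h(k)\le s$.*

*(b) For every $k$-concave $f$ with $f(k)\le s$, some invariant measure on $\mathcal K$ satisfies*
$$f(n)-2\le h(n)\le f(n)+o(n\log n).$$

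*(c) For every positive function $\gamma(n)\to0$, there is a $k$-concave $f$ with $f(k)\le s$ such that no invariant measure on $\mathcal K$ satisfies $|h(n)-f(n)|=O(\gamma(n)\,n\log n)$.*

*Proof.* Part (a) follows from Proposition 2.2 and the fact that $\mathcal K$ has $2^s$ members on $[k]$.

(b) Choose a random index $J$ with $\mathbb P(J=m)=w_m(f)/s$ for $m\ge k$, and $\mathbb P(J=\infty)=C(f)/s$. These probabilities sum to $f(k)/s\le1$. Put the remaining mass at $0$. Take the empty structure if $J=0$, the structure of Lemma 4.1 if $J=m$, and independent fair truth values if $J=\infty$.

Conditioning on $J$ and using (2) gives $h(n)\ge f(n)-2$. Revealing $\min(J,n)$ gives
$$h(n)\le\log(n+1)+\sum_{k\le m<n}\mathbb P(J=m)\,h_m(n)+\mathbb P(J\ge n)\,s\binom nk.$$
By Lemma 4.1 and (2), the right side is at most
$$f(n)+\log(n+1)+n\sum_{k\le m<n}\mathbb P(J=m)\log N_m.$$
Since $\log N_m=O(\log m)$, the last sum is $o(\log n)$ by dominated convergence.

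(c) Put $p_1=1/2$ and $m_0=k$. Given $p_j$, choose $m_j>m_{j-1}$ so large that each of
$$\gamma(m_j),\qquad\gamma(m_j^k),\qquad\rho(m_j),\qquad1/\log m_j$$
is at most $p_j/j$. Then put $p_{j+1}=p_jm_j^{-k^2}/2$. The function $f=\sum_{j\geq1}p_jb_{m_j}$ is $k$-concave, and $f(k)\le1$. For $m=m_j$ and $n=m^k$ we have
$$f(m)\ge p_j\binom mk,\qquad f(n)\le\binom mk+n^k\sum_{i>j}p_i\le2n.$$
If $h$ approximated $f$ as stated, then
$$\frac{h(m)}{\binom mk}\ge p_j-O(p_j/j),\qquad\frac{h(n)}{n\log n}=O(p_j/j).$$
For large $j$ this contradicts Lemma 4.2. ∎

Let $f$ be any $k$-concave function with $C(f)=0$. Capping its slopes at $1$ changes it by $O(1)$, so some invariant random $k$-uniform hypergraph has entropy $f(n)+o(n\log n)$. By comparison, [HN13, Theorem 1.1] and [AFP18, Theorem 3.5] prescribe only a lower bound within $o(n^k)$, although their measures have the additional property of being ergodic.

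## 5. Invariant measures of unbounded arity

The question in [AFP18] places no bound on the arity. In that generality the answer is simple, because a new arity can be used for each increment.

**Proposition 5.1.** *A function $f\colon\mathbb N\to[0,\infty]$ is the entropy function of an invariant measure for a countable relational language, with symbols of positive arity, if and only if it is non-decreasing and $f(0)=0$.*

*Proof.* Necessity is clear. For each $j\ge1$ with $f(j-1)<\infty$, Lemma 3.1(c) gives a non-redundant structure of arity $j$ with entropy $0$ for $n<j$ and $f(j)-f(j-1)$ for $n\ge j$. If this increment is infinite, use infinitely many independent such structures of entropy $1$. Superpose all these structures independently. ∎

Three exact problems are not settled here. The first is to describe, for $k\ge2$, the values at $n\le2k-2$ jointly with the later ones. The others are to find the analogues of Theorem 3.4 for a fixed finite language and for ergodic measures.

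## References

[AFP18] N. Ackerman, C. Freer, and R. Patel, *The entropy function of an invariant measure*, arXiv:1809.02290 (2018).

[Ald85] D. J. Aldous, *Exchangeability and related topics*, Lecture Notes in Math. 1117, Springer, 1985, 1–198.

[BZ12] J. Buzzi and L. Zambotti, *Approximate maximizers of intricacy functionals*, Probab. Theory Related Fields 153 (2012); arXiv:0909.2120.

[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory Ser. A 43 (1986), 23–37.

[CT06] T. M. Cover and J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, 2006.

[CY16] Q. Chen and R. W. Yeung, *Partition-symmetrical entropy functions*, IEEE Trans. Inform. Theory 62 (2016); arXiv:1407.7405.

[Gow07] W. T. Gowers, *Hypergraph regularity and the multidimensional Szemerédi theorem*, Ann. of Math. 166 (2007), 897–946.

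[Han78] T. S. Han, *Nonnegative entropy measures of multivariate symmetric correlations*, Inform. and Control 36 (1978), 133–156.

[HN13] H. Hatami and S. Norine, *The entropy of random-free graphons and properties*, Combin. Probab. Comput. 22 (2013), 517–526.

[Jan13] S. Janson, *Graphons, cut norm and distance, couplings and rearrangements*, NYJM Monographs 4, 2013.

[Kal05] O. Kallenberg, *Probabilistic symmetries and invariance principles*, Springer, 2005.

[LM26] C. Loehde-Woolard and F. G. Meyer, *Explicit bounds on the entropy of piecewise Hölder graphon models*, arXiv:2608.26501 (2026).

[Mat07] F. Matúš, *Two constructions on limits of entropy functions*, IEEE Trans. Inform. Theory 53 (2007), 320–330.

[Sha79] A. Shamir, *How to share a secret*, Comm. ACM 22 (1979), 612–613.

[ZY97] Z. Zhang and R. W. Yeung, *A non-Shannon-type conditional inequality of information quantities*, IEEE Trans. Inform. Theory 43 (1997), 1982–1986.
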